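# Sharp Kurdyka–Łojasiewicz thresholds for linear convergence with polynomial work: the limits of high-order proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Kurdyka–Łojasiewicz (KL) inequality with any exponent $\theta\in(0,1)$, the proximal-point method of order $p=1/(1-\theta)$ reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ outer iterations. For two classes of costs, we determine the exponents for which this survives when all the work is counted. The costs are normalized, the dimension is part of the input, and the KL inequality holds with constant one on the initial sublevel set. For quartic polynomials, minimization takes polynomial time if $\theta\le 3/4$ and is PLS-hard if $\theta>3/4$. For the $\ell_1$ loss of robust low-rank matrix recovery, the same transition occurs at $\theta=1/2$. Under an exponential-time hypothesis for local search, the best running time above either threshold grows like a power of $1/\varepsilon$. Its exponent equals the distance from $\theta$ to the threshold, up to constant factors. Finally, for every $p>4$, a single proximal subproblem of a quartic cost is as hard as the promise version of Unique End of Potential Line. This holds even when the subproblem has only one critical point and satisfies the KL inequality with exponent $1-1/p$ and constant one on the whole space.

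## 1. Introduction

We study the computational cost of the nonconvex problem

$$\min_{x\in\mathbb R^n}\ \varphi(x),\tag{1.1}$$

started from a point $x^0$, under the following conditions.

**Assumption 1.1** (Basic assumptions).

- **(a)** $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\varphi^*:=\inf\varphi$ is finite, and $\varphi(x^0)-\varphi^*\le\Delta_0$.
- **(b)** For some $\theta\in(0,1)$ and $\mu>0$,

$$\operatorname{dist}(0,\partial\varphi(x))\ge\mu\,(\varphi(x)-\varphi^*)^\theta\qquad\text{whenever }\varphi^*<\varphi(x)\le\varphi(x^0).\tag{1.2}$$

Classical proximal methods converge linearly when $\theta\le1/2$ [2]. For smooth costs, cubic regularization extends this range to $\theta\le2/3$ [20, 22]. Kabgani and Ahookhosh [16] removed the restriction on $\theta$ by using the *high-order proximal operator* (HOPE) and the *high-order Moreau envelope* (HOME). These are the solution set and the optimal value of

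$$\min_{y\in\mathbb R^n}\ \varphi(y)+\frac1{p\gamma}\|y-x\|^p .\tag{1.3}$$

In their two-level framework, a lower-level method solves (1.3) approximately. With $p=1/(1-\theta)$ and suitable error control, the upper level converges linearly.

The mechanism is easy to describe. For $c>0$, call $y$ a *$(p,c)$-step* from $x$ if

$$\varphi(x)-\varphi(y)\ge c\,\operatorname{dist}(0,\partial\varphi(y))^{p/(p-1)}.\tag{1.4}$$

A solution of (1.3) with $\gamma=1$ is a $(p,1/p)$-step. If $\mu=1$ and $\theta=1-1/p$, each $(p,c)$-step divides the optimality gap by at least $1+c$.

The cost of the lower level is left open in [16]. This leads to our question: *for which KL exponents can any algorithm converge linearly with polynomial work per iteration?* We answer it for a smooth class and for the nonsmooth model in the experiments of [16].

**Definition 1.2** (Normalized KL problems). Fix $\theta\in(0,1)$. The input consists of a cost $\varphi$ with rational data, a rational point $x^0$, and a rational $\varepsilon\in(0,1/2]$, all written in binary. Assumption 1.1 is promised to hold with $\mu=\Delta_0=1$. The task is to find a rational $x$ with $\varphi(x)\le\varphi^*+\varepsilon$.

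- **(a)** In $\mathsf{Quartic}(\theta)$, $\varphi$ is a polynomial of degree at most four, given by its coefficients, with $\|D^4\varphi\|\le1$.
- **(b)** In $\mathsf{Recovery}(\theta)$, the variable is a matrix $U$ and $\varphi(U)=\|\mathcal A(UU^T)-b\|_1$. Here $\mathcal A(X)_i=\langle A_i,X\rangle$ for symmetric matrices $A_i$ whose spectral norms sum to at most $1/2$.

Below, $\mathrm{poly}$ denotes a polynomial in the input length, which includes $\log(1/\varepsilon)$. The class PLS consists of the polynomial local search problems [15].

**Theorem 1.3** (Sharp thresholds). *Let $\theta_*=3/4$ for $\mathsf{Quartic}(\theta)$ and $\theta_*=1/2$ for $\mathsf{Recovery}(\theta)$. For each of the two problems, the following statements hold.*

- **(a)** *If $\theta\le\theta_*$, it is solvable in polynomial time.*
- **(b)** *If $\theta>\theta_*$, it is PLS-hard.*
- **(c)** *If $\theta>\theta_*$, it is solvable in time $\mathrm{poly}\cdot\varepsilon^{-2(\theta-\theta_*)}$.*
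- **(d)** *Under the exponential-time Hypothesis 2.3 for $\mathsf{LocalOpt}$, there is $c>0$ such that, for every $\theta>\theta_*$, it is not solvable in time $\mathrm{poly}\cdot\varepsilon^{-c(\theta-\theta_*)}$.*

### 1.1. Contribution and related works

There are three contributions.

**(i) The thresholds.** Theorem 1.3 concerns all deterministic algorithms with access to the coefficients of the cost. It shows that the division into linear and sublinear regimes reappears once the lower level is paid for. For quartic costs the boundary moves from $1/2$ to $3/4$. For robust recovery it does not move. Parts (b) and (d) are the main new results.

Masiha, Kiyavash, and Thiran [17] proved sharp lower bounds under inequalities of the form (1.2), for first-order oracle methods. Finding stationary points is PLS-complete for smooth functions given by Turing machines [12]. Finding KKT points is CLS-complete [6], even for quadratic programs [7]. Ahmadi and Hall [1] proved hardness results for critical points of low-degree polynomials. The results in [1, 6, 7, 12] impose no KL inequality. In our problems the KL constant is one, and only the exponent varies.

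Our reduction uses three known ideas. Discrete search problems can be embedded as valleys of a smooth function [6, 12, 14]. Computable functions can be approximated by arithmetic circuits [13]. Gates can be enforced by penalties [7]. We need to combine these without creating a nonoptimal critical point in the sublevel set. For part (d), the number of bits of accuracy must also grow only linearly.

For the smooth upper bounds we use a regularized Newton method whose iteration count is independent of the dimension. Its analysis combines self-concordance [19] with the control of third derivatives by a lower bound on the function, an idea going back to Fefferman and Phong [9]. Convex counterparts appear in [5, 18]. He and Zhang [11] recently studied proximal-point Newton methods as an alternative to nonconvex tensor steps, and Section 3.1 is close to that work in spirit. The upper bounds for $\mathsf{Recovery}$ follow the classical argument of [2].

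**(ii) Hardness of high-order steps.** Computing one $(p,c)$-step is PLS-hard for quartic costs if $p>4$, and for robust recovery if $p>2$ (Corollary 4.7). This covers every inexactness criterion that implies (1.4). It also follows that, unless PLS problems are solvable in polynomial time, no descent method with polynomial work per iteration improves the exponent $4/3$ for stationarity. The better evaluation bounds of tensor methods of order at least four [4] therefore do not become running-time bounds.

**(iii) Hardness under a global KL inequality.** The instances behind Theorem 1.3(b) have a small initial gap, and (1.2) says nothing outside the initial sublevel set. Theorem 5.3 removes this restriction, starting from a different search problem. For each $p>4$, it gives hard instances of (1.3) that have one critical point and satisfy the KL inequality with exponent $1-1/p$ and constant one on all of $\mathbb R^n$. One step of the proof rescales the problem so that the regularizer becomes a small perturbation. This device is also used in [23] for constrained cubic regularization.

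### 1.2. Paper organization

Section 2 fixes notation and the search problems. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats the global KL inequality. Section 6 discusses the scope of the results.

## 2. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on multilinear maps. The limiting subdifferential is denoted by $\partial$. The norm $\|f\|_{C^k}$ is the largest supremum norm of a derivative of $f$ of order at most $k$ on the set under consideration. We put $\mathcal C:=[-1,1]^3$.

**Fact 2.1** (Basic inequalities).

- **(a)** If $D^3\varphi$ is $L$-Lipschitz, then $\varphi(x+h)$ differs from its cubic Taylor polynomial at $x$ by at most $L\|h\|^4/24$. Moreover, $\|\nabla^2\varphi(x+h)-\nabla^2\varphi(x)-D^3\varphi(x)[h]\|\le L\|h\|^2/2$.
- **(b)** (Banach; see [19, Appendix 1].) If a symmetric trilinear form on a Euclidean space satisfies $|B[h,h,h]|\le\|h\|^3$ for all $h$, then $|B[h_1,h_2,h_3]|\le\|h_1\|\|h_2\|\|h_3\|$.
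- **(c)** (Markov.) A polynomial $f$ of degree $k$ on an interval of length $l$ satisfies $\sup|f'|\le(2k^2/l)\sup|f|$.

Let $[N]:=\{0,\dots,N-1\}$.

**Definition 2.2** (Search problems). In both problems, the input maps $[N]\to[N]$ are given by Boolean circuits with fan-in two.

- **(a)** $\mathsf{LocalOpt}$: given $S$ and $V$, find $v$ with $V(S(v))\le V(v)$.
- **(b)** $\mathsf{UniqueLine}$: given $S$, $P$, and $V$, draw an edge $u\to v$ when $S(u)=v$, $P(v)=u$, and $V(v)>V(u)$. The edges are promised to form a single path starting at $0$. Find its last vertex.

$\mathsf{LocalOpt}$ is PLS-complete [12, 15]. $\mathsf{UniqueLine}$ is the promise version of Unique End of Potential Line. P-matrix linear complementarity problems, simple stochastic games, and parity games reduce to it [8]. All our reductions run in polynomial time and produce instances that satisfy the relevant promise.

Let $s$ be the size of an instance. Its *depth parameter* $d$ is the maximum of the circuit depths, the number of input bits, and $\lceil\log_2s\rceil$. By padding, we assume that $N=2^d$ and that $d$ exceeds a large absolute constant. Iterating $S$ solves either problem in time $\mathrm{poly}(s)2^d$.

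**Hypothesis 2.3** (Exponential hardness). For the search problem in question, there is $c_0>0$ such that no deterministic algorithm solves it in time $\mathrm{poly}(s)2^{c_0d}$.

This unproved hypothesis is modeled on the one for PPAD in [3]. It holds, in particular, if instances of size $s$ require time $2^{\Omega(s)}$. We use it only where it is mentioned.

A quantity is called **moderate** if it is at most $2^{Cd}$ for an absolute constant $C$. Every polynomial in $s$ is moderate. When we choose a moderate parameter to be sufficiently large, we take it of the form $2^{Cd}$, where the integer $C$ depends only on earlier choices. Such parameters are computable by the reduction.

## 3. Algorithms below and above the thresholds

### 3.1. Smooth costs

In this subsection, Assumption 1.1 holds and $D^3\varphi$ is $L$-Lipschitz on $\mathbb R^n$, with $L>0$. Given $x$ and $\Delta>0$ with $\varphi(x)-\varphi^*\le\Delta$, set

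$$\nu:=\sqrt{L\Delta},\qquad \varphi_x(h):=\varphi(x+h)+\nu\|h\|^2,\qquad H:=\nabla^2\varphi(x)+2\nu I .$$

The term $\nu\|h\|^2$ agrees with the quartic regularizer $L\|h\|^4$ at the radius $(\Delta/L)^{1/4}$. The next lemma shows that $H$ is positive definite, so we may define

$$\|h\|_x:=\langle Hh,h\rangle^{1/2},\qquad \delta:=\langle H^{-1}\nabla\varphi(x),\nabla\varphi(x)\rangle^{1/2}.$$

**Lemma 3.1** (Local metric).

- **(a)** $H\succeq\nu I$ *and* $\delta\le3\sqrt\Delta$.
- **(b)** *If $\|h\|_x\le\sqrt\Delta/16$, then $\frac12H\preceq\nabla^2\varphi_x(h)\preceq\frac32H$.*

*Proof.* (a) Let $o(h):=\langle\nabla\varphi(x),h\rangle+\frac16D^3\varphi(x)[h]^3$. Since $\varphi(x\pm h)\ge\varphi(x)-\Delta$, Fact 2.1(a) gives

$$|o(h)|\le\Delta+\tfrac12\nabla^2\varphi(x)[h]^2+\tfrac L{24}\|h\|^4.\tag{3.1}$$

In particular, the right-hand side is nonnegative. Taking $\|h\|^4=24\Delta/L$ yields $\nabla^2\varphi(x)\succeq-\sqrt{2L\Delta/3}\,I$. Hence $H\succeq\nu I$, and $L\|h\|^4\le\|h\|_x^4/\Delta$ for all $h$.

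For $\|h\|_x^2=\Delta$, inequality (3.1) now gives $|o(h)|\le\frac{37}{24}\Delta$ and $|o(2h)|\le\frac{11}3\Delta$. We also have

$$6\langle\nabla\varphi(x),h\rangle=8o(h)-o(2h),\qquad D^3\varphi(x)[h]^3=o(2h)-2o(h).$$

Thus $\delta\le3\sqrt\Delta$, and $|D^3\varphi(x)[h]^3|\le7\|h\|_x^3/\sqrt\Delta$ for all $h$.

(b) Put $t:=\|h\|_x/\sqrt\Delta\le1/16$. Apply Fact 2.1(a), and Fact 2.1(b) in the norm $\|\cdot\|_x$. For every $u$,

$$\big|(\nabla^2\varphi_x(h)-H)[u]^2\big|\le(7t+t^2/2)\|u\|_x^2\le\tfrac12\|u\|_x^2.\qquad\square$$

Let $J(\Delta)$ be an integer between $5000\,(1+\sqrt L\,\mu^{-2}\Delta^{3/2-2\theta})$ and twice that number.

**Lemma 3.2** (Progress or certificate). *Suppose also that $\varphi(x)\le\varphi(x^0)$.*

- **(a)** *The point $x^+:=x-\frac1{48}H^{-1}\nabla\varphi(x)$ satisfies $\varphi(x^+)\le\varphi(x)-\delta^2/50$.*
- **(b)** *If $\delta^2\le\Delta/J(\Delta)$, then $\varphi(x)-\varphi^*\le\Delta/4$.*

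*Proof.* (a) The step $h=x^+-x$ has $\|h\|_x=\delta/48\le\sqrt\Delta/16$. By Lemma 3.1(b),

$$\varphi(x^+)\le\varphi_x(h)\le\varphi(x)-\frac{\delta^2}{48}+\frac34\cdot\frac{\delta^2}{48^2}\le\varphi(x)-\frac{\delta^2}{50}.$$

(b) On the ellipsoid $\|h\|_x\le\sqrt\Delta/16$, we have

$$\varphi_x(h)\ge\varphi(x)-\delta\|h\|_x+\tfrac14\|h\|_x^2.$$

Since $\delta<\sqrt\Delta/64$, this exceeds $\varphi_x(0)$ on the boundary. So $\varphi_x$ has an interior minimizer $\bar h$ over the ellipsoid. Strong convexity gives $\|\bar h\|_x\le2\delta$ and $\varphi_x(\bar h)\ge\varphi(x)-\delta^2$. For $y:=x+\bar h$, it follows that $\varphi(x)-5\delta^2\le\varphi(y)\le\varphi(x)$ and

$$\|\nabla\varphi(y)\|=2\nu\|\bar h\|\le4\sqrt\nu\,\delta\le\frac{4\mu\Delta^\theta}{\sqrt{5000}}\le\mu(\Delta/8)^\theta.$$

By (1.2), $\varphi(y)-\varphi^*\le\Delta/8$. Hence $\varphi(x)-\varphi^*\le\Delta/8+5\delta^2\le\Delta/4$. $\square$

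**Algorithm 1** (One Newton step at the lower level).

1. Set $x:=x^0$ and $\Delta:=\Delta_0$.
2. While $\Delta>\varepsilon$, compute $H$ and $\delta$. If $\delta^2>\Delta/J(\Delta)$, replace $x$ by $x^+$. Otherwise, replace $\Delta$ by $\Delta/4$.
3. Return $x$.

**Theorem 3.3** (Iteration complexity). *Let Assumption 1.1 hold and let $D^3\varphi$ be $L$-Lipschitz. Algorithm 1 returns $x$ with $\varphi(x)-\varphi^*\le\varepsilon$. It uses at most $50J(\Delta)+1$ iterations for each value $\Delta=4^{-j}\Delta_0>\varepsilon$. In particular, for $\theta=3/4$ and $\varepsilon\le\Delta_0/2$, it solves*

$$O\big((1+\sqrt L/\mu^2)\log(\Delta_0/\varepsilon)\big)$$

*linear systems, with an absolute implied constant.*

*Proof.* By Lemma 3.2, the cost never increases and the inequality $\varphi(x)-\varphi^*\le\Delta$ is preserved. Each update of $x$ lowers the cost by at least $\Delta/(50J(\Delta))$. $\square$

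### 3.2. Running times

*Proof of Theorem 1.3(a) and (c).* For $\mathsf{Quartic}(\theta)$, run Algorithm 1 with $L=\mu=\Delta_0=1$. It takes $O(\log(1/\varepsilon))$ iterations if $\theta\le3/4$, and $O(\varepsilon^{3/2-2\theta}\log(1/\varepsilon))$ iterations otherwise.

The number $\nu$ is a power of two, so each iteration is rational linear algebra. Each step has length at most one. Thus the iterates stay in a ball on which $\log(1+\|\nabla\varphi\|)$ is polynomially bounded. Round each new iterate to a fixed grid with polynomially many bits, fine enough to change the cost by at most $\Delta/(100J(\Delta))$. This at most doubles the iteration bound and keeps all bit lengths polynomial.

For $\mathsf{Recovery}(\theta)$, we may assume $\theta\ge1/2$, because the gap is at most one. We identify matrices with vectors. The normalization makes $\varphi+\frac12\|\cdot\|^2$ convex. Given $x$ in the initial sublevel set, let $y$ minimize $\varphi+\|\cdot-x\|^2$, and put

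$$D:=\varphi(x)-\varphi^*,\qquad t:=\|y-x\|\le1,\qquad E:=\varphi(y)-\varphi^*+t^2.$$

Strong convexity gives $D-E\ge t^2/2$. Since $2(x-y)\in\partial\varphi(y)$, inequality (1.2) gives $E\le(2t)^{1/\theta}+t^2\le5t^{1/\theta}$. So either $E\le D/2$ or $t\ge(D/10)^\theta$. In both cases,

$$E\le D-D^{2\theta}/200.$$

The ellipsoid method [10] solves this convex subproblem to additive error $\varepsilon^2/400$ in polynomial time, with output on a fixed grid of polynomial precision. While $D>\varepsilon$, the gap therefore falls by at least $D^{2\theta}/400$ per step. After $O(\varepsilon^{1-2\theta}\log(1/\varepsilon))$ steps, the best iterate is a solution. $\square$

## 4. Hardness above the thresholds

We first encode $\mathsf{LocalOpt}$ in a system of quadratic equations whose Jacobian is surjective throughout the relevant sublevel set. We then shrink the system. Shrinking preserves the normalization and improves the KL constant exactly when $\theta>\theta_*$.

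### 4.1. Smooth functions as shallow quadratic circuits

A *quadratic circuit* of depth $\ell$ is a sequence of maps $Q^1,\dots,Q^\ell$ whose components are rational polynomials of degree at most two. Given an input $x$ and errors $w=(w^1,\dots,w^\ell)$, define

$$Z^0:=x,\qquad Z^k:=Q^k(Z^{k-1})+w^k,\qquad Z(x,w):=(Z^0,\dots,Z^\ell).$$

The map $Z$ is a polynomial bijection. Its inverse is the quadratic map

$$z\mapsto(z^0,w(z)),\qquad w^k(z):=z^k-Q^k(z^{k-1}).\tag{4.1}$$

One coordinate of the last layer is the *output*, denoted by $Z_{\rm out}$. The *weight* of the circuit is the largest sum of absolute values of the coefficients of a component of some $Q^k$.

**Lemma 4.1** (Stability). *Consider a quadratic circuit of depth $O(d)$ and weight $O(1)$, with a moderate number of variables. For every constant $A$, there is a moderate $M_1$ with the following property. If $\|Z(\bar x,\bar w)\|_\infty\le A$, then on the ball of radius $1/M_1$ about $(\bar x,\bar w)$ we have $\|Z\|_\infty\le A+1$ and $\|Z\|_{C^3}\le M_1$.*

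*Proof.* Work first in the maximum norm. Where its argument has norm at most $A+1$, each $Q^k$ has first and second derivatives bounded by a constant $C\ge2$. By induction on $k$, a perturbation of $(x,w)$ of size $t\le C^{-\ell-1}$ changes $Z^k$ by at most $C^{k+1}t\le1$.

Let $a_k,b_k,c_k$ bound the derivatives of $Z^k$ of orders one, two, and three. The chain rule gives

$$a_k\le Ca_{k-1}+1,\qquad b_k\le C(b_{k-1}+a_{k-1}^2),\qquad c_k\le C(c_{k-1}+3a_{k-1}b_{k-1}).$$

All three are $2^{O(\ell)}$. Passing to Euclidean norms costs a moderate factor. $\square$

**Definition 4.2** (Admissible functions). A function $g\in C^3(\mathcal C)$, attached to a search instance, is *admissible* if the following hold.

- **(a)** The norm $\|g\|_{C^3}$ is moderate.
- **(b)** For each $m\ge d$, one can construct in time $\mathrm{poly}(s,m)$ a Boolean circuit of depth $O(m)$ that evaluates $g$, $\nabla g$, and $\nabla^2g$ on $\mathcal C\cap2^{-m}\mathbb Z^3$ with error at most $2^{-m}$.

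**Lemma 4.3** (Approximation in linear depth). *There is an absolute constant $\Lambda\ge1$, a power of two, with the following property. Let $g$ be admissible and let $1/\eta$ be moderate. In polynomial time one can construct a moderate number $M$ and a quadratic circuit of depth $O(d)$ and weight at most $\Lambda$ such that, on $\mathcal C$,*

$$\|Z(\cdot,0)\|_\infty\le\Lambda,\qquad \|MZ_{\rm out}(\cdot,0)-g\|_{C^2}\le\eta.$$

*Proof.* Let $m$ be a large constant multiple of $d$, and put $h:=2^{-m}$. Call a quantity *negligible* if it is at most $\exp(-2^{\Omega(m)})$. Multiplication by $2^{O(m)}$ preserves this property.

Every circuit below has depth $O(m)$, so it computes polynomials of degree $2^{O(m)}$. By Fact 2.1(c), if such a polynomial is negligible on a box with sides at least $h/8$, then so are its first two derivatives. Values needed in later layers are copied forward.

*Step 1: signs.* Let $\zeta(u):=(3u-u^3)/2$, and let $\zeta_j$ be its $j$th iterate. The map $\zeta$ preserves $[-1,1]$ and preserves signs there. Also,

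$$1-\zeta(u)^2=(1-u^2)^2(4-u^2)/4\le(1-u^2)^2.$$

Hence

$$|\zeta_j(u)-\operatorname{sign}u|\le\exp(-2^ju^2)\qquad(0<|u|\le1).\tag{4.2}$$

*Step 2: binary digits.* For $e\in\{0,1\}$, consider the grid $\mathcal G_e:=h\mathbb Z+eh/2$. For $u\in[-1,1]$, put $u':=(u+2-eh/2)/4\in(0,1)$. The cell of $\mathcal G_e$ containing $u$ is determined by the first $m+2$ binary digits of $u'$. The sign of $\cos(2^i\pi u')$ tells whether digits $i$ and $i+1$ agree, where digit zero is $0$. So the signs for $0\le i\le m+1$ determine the cell. If $\operatorname{dist}(u,\mathcal G_e)\ge h/8$, these cosines have absolute value at least $h/16$.

Round the coefficients of a Taylor polynomial of $\cos(\pi\,\cdot)$ and shrink it slightly. This gives a rational polynomial $\omega_0$ of degree $O(m)$ with $|\omega_0|\le1$ and $\|\omega_0-\cos(\pi\,\cdot)\|_{C^2}\le h^{10}$ on $[0,1]$. Horner's rule evaluates it with bounded coefficients and bounded intermediate values.

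Set $\omega_{i+1}:=2\omega_i^2-1$. Then $\omega_i$ is the Chebyshev polynomial of degree $2^i$ composed with $\omega_0$. That Chebyshev polynomial has derivatives up to order three bounded by $2^{6i}$ on $[-1,1]$. Therefore

$$|\omega_i|\le1,\qquad\|\omega_i-\cos(2^i\pi\,\cdot)\|_{C^2}=O(h^4)\qquad(i\le m+3).$$

By (4.2), the numbers $\zeta_{3m}(\omega_i(u'))$ give the required signs with negligible error whenever $\operatorname{dist}(u,\mathcal G_e)\ge h/8$. They are computed in parallel, in depth $O(m)$.

*Step 3: local Taylor polynomials.* For $e\in\{0,1\}^3$, consider the product of the three grids. The *core* of a cell consists of its points in $\mathcal C$ at distance at least $h/8$ from its boundary.

Apply Definition 4.2(b) with precision $3m$. We obtain a Boolean circuit of depth $O(m)$ that maps the signs of Step 2 to the monomial coefficients of an approximate quadratic Taylor polynomial of $g$ at the center of the cell. These coefficients are bounded by a moderate power of two $M$.

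Write this circuit with NAND gates and replace each gate by $(a,b)\mapsto1-ab$. This map sends $[0,1]^2$ into $[0,1]$ and at most doubles errors. Feed it the approximate signs, moved affinely to $[0,1]$. Reassemble the output bits into the coefficients divided by $M$, and evaluate the quadratic polynomial at $x$. Call the result $G_e(x)/M$.

All intermediate values are bounded on $\mathcal C$ by an absolute constant, so $\|G_e\|_{C^2}\le2^{O(m)}$. On each core, $G_e$ differs negligibly in $C^2$ from the approximate Taylor polynomial. Thus, on the cores,

$$\|D^k(G_e-g)\|\le Ah^{3-k}\qquad(k=0,1,2),\tag{4.3}$$

where $A$ is moderate and independent of $m$.

*Step 4: partition of unity.* The polynomial $\omega(u):=\omega_{m+3}((u+2)/4)$ approximates $\cos(2\pi u/h)$. Put $j:=\lfloor m/10\rfloor$ and

$$\chi_0:=\tfrac12(1-\zeta_j\circ\omega),\qquad\chi_1:=1-\chi_0.$$

Within distance $h/8$ of $\mathcal G_0$ we have $\omega\ge1/2$. Within the same distance of $\mathcal G_1$ we have $\omega\le-1/2$. By (4.2), $\chi_e$ and its first two derivatives are negligible within distance $h/8$ of $\mathcal G_e$. Since $\zeta_j$ has degree $3^j$, Fact 2.1(c) gives $|\chi_e^{(k)}|=O((9^j/h)^k)$ on $[-1,1]$ for $k\le2$.

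Define

$$G(x):=\sum_{e\in\{0,1\}^3}\chi_{e_1}(x_1)\chi_{e_2}(x_2)\chi_{e_3}(x_3)\,G_e(x).$$

The eight weights sum to one, so $G-g$ is the same sum with $G_e-g$ in place of $G_e$. Off the cores of its grid, a term of this sum is negligible in $C^2$. On the cores, (4.3) bounds its $C^2$ norm by $O(A\,81^jh)=O(Ah^{1/3})$.

Taking $m/d$ large gives $\|G-g\|_{C^2}\le\eta$. The circuit computes $G/M$. Its weight and intermediate values are bounded independently of $g$ and $\eta$. $\square$

### 4.2. Regular quadratic systems

Let $\beta(u):=35u^4-84u^5+70u^6-20u^7$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\beta\in C^3(\mathbb R)$ and $0<\beta'\le3$ on $(0,1)$. Put $T:=32N$. For $y\in\mathbb R^2$, let $y_{[j]}$ be $y_1$ when $j$ is even and $y_2$ when $j$ is odd.

We say that $x\in\mathbb R^3$ *reveals a solution* if rounding a known multiple of $x_2$ to the nearest integer solves the search instance.

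**Lemma 4.4** (A landscape for local search). *For every instance of $\mathsf{LocalOpt}$, there are an admissible function $g$ and a number $\mu_0>0$, with $1/\mu_0$ moderate, such that:*

- **(a)** $g(0)=3/8$;
- **(b)** *if $|g(x)|\le3/5$, then $\|x\|\le3/8$ and $\|\nabla g(x)\|\ge\mu_0$;*
- **(c)** *if $g(x)\le1/5$, then $x$ reveals a solution.*

*Proof.* Redefine $S(v):=v$ when $v$ is a solution. For $j\in\mathbb Z$, let

$$W_j:=\{v\in[N]: v\text{ is a solution or }V(v)\ge j\}.$$

Then $W_0=[N]$, $S(W_j)\subseteq W_{j+1}$, and $W_N$ is the set of solutions.

Let $\psi(u):=1-\beta(8|u|-1)$. This function equals one for $|u|\le1/8$ and zero for $|u|\ge1/4$. Put $\lambda_0:=1/(8N)$. For $\lambda\in[\lambda_0,1]$, define

$$B_j(\lambda,y):=\sum_{v\in W_j}\psi(y_{[j]}-v)\,\psi\big(\lambda(y_{[j+1]}-S(v))\big).$$

At most one term is nonzero, so $0\le B_j\le1$. Moreover,

$$B_j(1,y)\le B_{j+1}(\lambda_0,y).\tag{4.4}$$

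Indeed, suppose the term $v$ is nonzero on the left. Then $S(v)\in W_{j+1}$ and $|y_{[j]}-S(S(v))|\le N$. So the term $S(v)$ on the right equals $\psi(y_{[j+1]}-S(v))$.

For $j<N$, define

$$\Gamma(t,y):=\begin{cases}B_j\big(\lambda_0+(1-\lambda_0)\beta(t-2j),\,y\big),&2j\le t\le2j+1,\\[2pt] (1-\bar\beta)B_j(1,y)+\bar\beta\,B_{j+1}(\lambda_0,y),&2j+1\le t\le2j+2,\end{cases}$$

where $\bar\beta:=\beta(t-2j-1)$. For $t\ge2N$, put $\Gamma(t,y):=B_N(\lambda_0,y)$. Then $\Gamma$ is $C^3$, takes values in $[0,1]$, and vanishes for $\|y\|\ge4N$.

At every point with $\Gamma>0$, there is $\xi\in\mathbb R^2$ such that

$$\|\xi\|\le48N^2,\qquad\partial_t\Gamma+\langle\xi,\nabla_y\Gamma\rangle\ge0.\tag{4.5}$$

In the first case of the definition, write $\lambda(t)$ for the first argument of $B_j$, and let $v$ index the nonzero term. Take $\xi_{[j]}=0$ and $\xi_{[j+1]}=-(\lambda'/\lambda)(y_{[j+1]}-S(v))$. The derivative in (4.5) is then zero. Elsewhere take $\xi=0$ and use (4.4).

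Now define

$$\widehat g(t,y):=(t/T-1)^2+2(1-\Gamma(t,y))-\tfrac58,\qquad g(x):=\widehat g(8Tx).$$

The derivatives of $g$ up to order three are moderate on $\mathcal C$. To evaluate $g$ and its derivatives, one finds $j$ and the candidate labels by rounding. One then makes a bounded number of calls to $S$ and $V$, and a bounded number of comparisons, additions, and multiplications of $O(m)$-bit numbers. Hence $g$ is admissible.

(a) This follows from $\Gamma(0,0)=1$.

(b) If $|\widehat g|\le3/5$, then $\Gamma\ge1/3$ and $|t/T-1|\le1.2$. Thus $\|(t,y)\|\le3T$. We bound the gradient in three cases.

- If $t\le2N$, the derivative of $\widehat g$ along $(1,\xi)$ is at most $-1/T$, by (4.5).
- If $t\ge2N$ and $|t/T-1|\ge1/10$, then $|\partial_t\widehat g|\ge1/(5T)$.
- If $|t/T-1|<1/10$, then $1/3\le\Gamma\le0.9925$. Here $\Gamma$ is a product of two values of $\psi$ that depend on different coordinates. Both are at least $1/3$, and one is at most $0.997$. Where $\psi\in[1/3,0.997]$, the quantity $|\psi'|$ has an absolute positive lower bound. Hence $\|\nabla_y\widehat g\|=\Omega(\lambda_0)$.

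(c) If $\widehat g\le1/5$, then $\Gamma>0$ and $(t/T-1)^2\le0.825$. So $t>T/16=2N$, and $y_1$ lies within $1/4$ of an element of $W_N$. $\square$

**Proposition 4.5** (Regular quadratic systems). *From an instance of $\mathsf{LocalOpt}$, one can construct in polynomial time a rational vector $u^0$ and a map $F(u)=\mathcal A(uu^T)-b$ with rational coefficients of moderate absolute value, such that:*

- **(a)** $\|F(u^0)\|_1\le2/5$;
- **(b)** *the set $\mathcal U:=\{u:\|F(u)\|_\infty\le2/5\}$ is compact, and $\|DF(u)^T\xi\|\ge\sigma\|\xi\|$ for all $u\in\mathcal U$ and all $\xi$, where $1/\sigma$ is moderate;*
- **(c)** *a solution of the instance can be computed in polynomial time from any rational $u$ with $\|F(u)\|_\infty\le1/10$.*

*Proof.* Apply Lemma 4.3 to the function of Lemma 4.4, with $\eta:=\min\{\mu_0/4,1/200\}$. Introduce unknowns $z=(z^0,\dots,z^\ell)$, write $x=z^0$, and add a scalar unknown $\varsigma$. With $w$ as in (4.1) and $K$ moderate and sufficiently large, set

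$$F_0(z,\varsigma):=\Big(Kw(z),\ K\big(\|x\|^2+\varsigma^2-\tfrac9{16}\big),\ Mz_{\rm out}\Big).$$

Suppose $\|F_0\|_\infty\le1/2$. Then $x\in\mathcal C$ and $\|w\|_\infty\le1/K$. By Lemma 4.1, $\|z\|_\infty\le\Lambda+1$. The function $G(x,w):=MZ_{\rm out}(x,w)$ has moderate derivatives at this point, and

$$|G(x,w)-g(x)|\le2\eta,\qquad\|\nabla_xG(x,w)-\nabla g(x)\|\le2\eta.\tag{4.6}$$

Lemma 4.4(b) gives $\|x\|\le3/8$ and $\|\nabla_xG\|\ge\mu_0/2$. It follows that $|\varsigma|\ge1/2$.

In the coordinates $(x,w,\varsigma)$, the equation $DF_0[h]=(e_1,e_2,e_3)$ has the solution

$$h_w=\frac{e_1}K,\qquad h_x=\big(e_3-\langle\nabla_wG,h_w\rangle\big)\frac{\nabla_xG}{\|\nabla_xG\|^2},\qquad h_\varsigma=\frac{e_2/K-2\langle x,h_x\rangle}{2\varsigma}.$$

Since $DZ$ is moderate, $DF_0$ has a right inverse of moderate norm in the original coordinates as well.

To remove the linear terms, write $u=(u_0,u')$ with $u_0\in\mathbb R$ and define

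$$F(u):=\big(u_0^2F_0(u'/u_0),\ 10(u_0^2-1)\big).$$

This extends to a map of the form $\mathcal A(uu^T)-b$.

(b) On $\mathcal U$ we have $|u_0^2-1|\le1/25$, so $\|F_0(u'/u_0)\|_\infty\le1/2$. Thus $\mathcal U$ is compact. In the local coordinates $v=u'/u_0$ and $t=u_0^2$, the map is $(tF_0(v),10(t-1))$. Its Jacobian is block triangular and has a moderate right inverse. The inverse change of coordinates, $u=\pm\sqrt t\,(1,v)$, has a moderate Jacobian. This proves (b).

(a) Take $x=0$, $\varsigma=3/4$, and $u_0=1$. Evaluate the circuit layer by layer, rounding each value to $O(d)$ bits so that $K\|w\|_1\le1/200$. Lemma 4.1 keeps these values bounded, and (4.6) applies. Hence $\|F(u^0)\|_1\le3/8+2\eta+1/200\le2/5$.

(c) If $\|F(u)\|_\infty\le1/10$, then by (4.6) the block $x$ of $u'/u_0$ satisfies $g(x)\le1/5$. Apply Lemma 4.4(c). $\square$

### 4.3. The lower bounds

*Proof of Theorem 1.3(b) and (d).* Take $F$ from Proposition 4.5. Let $a$ be a moderate power of two that is at least $24$ times the sum of the absolute values of all entries of the $A_i$ and $b$. For a power of two $r\le1$, define

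$$F_r(u):=\frac{r^2}aF(u/r)=\frac1a\big(\mathcal A(uu^T)-r^2b\big),\qquad x^0:=ru^0,\qquad\bar\sigma:=\sigma/a.$$

The costs $\|F_r\|^2$ and $\|F_r\|_1$ satisfy the normalizations of Definition 1.2(a) and (b), respectively, for every $r$. Their initial sublevel sets lie in the compact set $r\mathcal U$, on which

$$\|DF_r(u)^T\xi\|\ge r\bar\sigma\|\xi\|.\tag{4.7}$$

In particular, $\|F_r\|^2$ has a minimizer in $r\mathcal U$. By (4.7), $F_r$ vanishes there. So $\varphi^*=0$ for both costs.

*Quartic costs.* Let $\varphi=\|F_r\|^2$ and $\theta>3/4$. On the initial sublevel set, $\varphi\le r^4$ and

$$\|\nabla\varphi\|\ge2r\bar\sigma\,\varphi^{1/2}\ge2\bar\sigma\,r^{3-4\theta}\varphi^\theta.\tag{4.8}$$

Thus (1.2) holds with $\mu=1$ as soon as $r^{4\theta-3}\le\bar\sigma$. Put $\varepsilon:=(r^2/(10a))^2$.

*Robust recovery.* Let $\varphi=\|F_r\|_1$ and $\theta>1/2$. The chain rule [21, Theorem 10.6] gives $\partial\varphi(u)=DF_r(u)^T\partial\|\cdot\|_1(F_r(u))$. Every subgradient of $\|\cdot\|_1$ at a nonzero point has norm at least one. At nonoptimal points of the initial sublevel set, we have $\varphi\le r^2$, and therefore

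$$\operatorname{dist}(0,\partial\varphi)\ge r\bar\sigma\ge\bar\sigma\,r^{1-2\theta}\varphi^\theta.\tag{4.9}$$

Thus (1.2) holds with $\mu=1$ as soon as $r^{2\theta-1}\le\bar\sigma$. Put $\varepsilon:=r^2/(10a)$.

In both cases, $\varphi(u)\le\varepsilon$ implies $\|F(u/r)\|_\infty\le1/10$. Proposition 4.5(c) then gives a solution of the search instance. We can choose $r$ so that

$$\log_2(1/\varepsilon)\le\frac{Cd}{\theta-\theta_*}$$

with an absolute constant $C$. The reduction is polynomial for fixed $\theta$, which proves (b).

An algorithm with running time $\mathrm{poly}\cdot\varepsilon^{-c(\theta-\theta_*)}$ would solve $\mathsf{LocalOpt}$ in time $\mathrm{poly}(s)2^{cCd}$. Taking $c=c_0/C$ proves (d). $\square$

**Remark 4.6.** The hard instances have known optimal value zero, and the recovery instances have rank one. Every critical point in the initial sublevel set is a global minimizer.

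**Corollary 4.7** (Hardness of high-order steps).

- **(a)** *Fix $p$ and $c>0$. Computing a rational $(p,c)$-step from $x^0$ is PLS-hard for the costs of $\mathsf{Quartic}(1-1/p)$ if $p>4$. It is PLS-hard for the costs of $\mathsf{Recovery}(1-1/p)$ if $p>2$.*
- **(b)** *Fix $0\le\alpha<4/3$. Suppose an algorithm receives a nonnegative rational quartic $\varphi$ with $\|D^4\varphi\|\le1$, a point $x^0$, and a tolerance $\tau$. Suppose it always finds $y$ with $\varphi(y)\le\varphi(x^0)$ and $\|\nabla\varphi(y)\|\le\tau$ in time*

$$\mathrm{poly}\cdot\big(1+(\varphi(x^0)-\varphi^*)\,\tau^{-\alpha}\big).$$

*Then every problem in PLS is solvable in polynomial time.*

*Proof.* We use the instances above. Decreasing $r$ preserves (1.2).

(a) A $(p,c)$-step $y$ lies in the initial sublevel set. Suppose $\varphi(y)>\varepsilon$. Then (1.4), together with (4.8) or (4.9) respectively, gives

$$\frac{r^3\bar\sigma}{5a}\le\Big(\frac{r^4}c\Big)^{1-1/p}\qquad\text{or}\qquad r\bar\sigma\le\Big(\frac{r^2}c\Big)^{1-1/p}.$$

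For $p>4$ and $p>2$, respectively, this fails for a suitable $r=2^{-O_{p,c}(d)}$. So $y$ yields a solution of the search instance.

(b) Take $\tau:=r^3\bar\sigma/(5a)$. By (4.8), the output satisfies $\varphi(y)\le\varepsilon$. Moreover, $\varphi(x^0)\tau^{-\alpha}\le r^{4-3\alpha}(5a/\bar\sigma)^\alpha$. This is at most one for a suitable $r=2^{-O_\alpha(d)}$. $\square$

**Remark 4.8.** A quartic equals its Taylor model of any order $q\ge4$. Consider a step $h$ that decreases this model regularized by a fixed positive multiple of $\|h\|^{q+1}$. If the gradient of the regularized model at $h$ is $O(\|h\|^q)$, then the step is a $(q+1,c)$-step for a fixed $c$. These are the step conditions of [4]. By Corollary 4.7(a), meeting them is PLS-hard.

## 5. A hard proximal subproblem with a global KL inequality

We now construct a cost with no additional critical points anywhere in space. We begin with a function of three variables.

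**Lemma 5.1** (A landscape with one valley). *For every instance of $\mathsf{UniqueLine}$, there are an admissible function $g$ and $\mu_0\in(0,1]$, with $1/\mu_0$ moderate, such that:*

- **(a)** *if $\frac1{4\Lambda}\le\|x\|\le\frac3{4\Lambda}$, then $\langle\nabla g(x),x\rangle\ge1$;*
- **(b)** *if $\|x\|\le\frac1{4\Lambda}$ and $\|\nabla g(x)\|\le\mu_0$, then $\nabla^2g(x)\succeq I$ and $x$ reveals the solution.*

*Proof.* For $j\in\mathbb Z$, let $v_j$ be the last vertex of the path that either equals $0$ or satisfies $V(v)<j$. Then $v_j=0$ for $j\le1$, and $v_j$ is the solution $v_*$ for $j\ge N$.

A vertex $v$ equals $v_j$ exactly when both of the following hold:

- $v=0$, or $v$ has an incoming edge and $V(v)<j$;
- $v$ has no outgoing edge, or $V(S(v))\ge j$.

This test uses a bounded number of circuit calls. Also, $v_{j\pm1}\in\{v_j,S(v_j),P(v_j)\}$, since $V$ is integer valued and strictly increasing along the path.

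Define a $C^3$ curve $c:\mathbb R\to\mathbb R^2$ by setting, for $t\in[j,j+1]$,

$$c(t)_{[j]}:=v_j,\qquad c(t)_{[j+1]}:=v_{j-1}+\beta(t-j)(v_{j+1}-v_{j-1}).$$

Then $c(t)=0$ for $t\le1$, $c(t)=(v_*,v_*)$ for $t\ge N+1$, and $\|c'\|\le T$. Put

$$e:=y-c(t),\qquad\Gamma:=\max\{0,1-9\|e\|^2\}^4,\qquad a(t):=2Tt+10T^4,\qquad\lambda:=T^{-5},$$

and define

$$\widehat g(t,y):=(t-T)^2+(1-\Gamma)\,a(t)+\lambda\|y\|^2,\qquad g(x):=\widehat g(4\Lambda T^3x).$$

To evaluate $\Gamma$, round $y_{[j]}$ and test whether the result is $v_j$. If it is not, $\Gamma$ vanishes near the point. If it is, compute $v_{j\pm1}$ and then $c(t)$. As in Lemma 4.4, it follows that $g$ is admissible.

On the ball $\|(t,y)\|\le3T^3$, we have $4T^4\le a\le16T^4$. Differentiation gives

$$\nabla_y\widehat g=72a\Gamma^{3/4}e+2\lambda y,\qquad\partial_t\widehat g+\langle c',\nabla_y\widehat g\rangle=2(t-T\Gamma)+2\lambda\langle y,c'\rangle.\tag{5.1}$$

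Where $\Gamma=0$, we have $\nabla\widehat g=(2t,2\lambda y)$. Where $\Gamma>0$, we have $\|e\|<1/3$ and $\|y\|\le T$.

(a) Let $T^3\le\|(t,y)\|\le3T^3$. If $\Gamma=0$, then $\langle\nabla\widehat g,(t,y)\rangle\ge2\lambda T^6\ge1$. If $\Gamma>0$, then $|t|\ge T^3/2$ and $c'(t)=0$. By (5.1),

$$\langle\nabla\widehat g,(t,y)\rangle\ge T^6/2-6T^4-384T^5\ge1.$$

(b) Take $\mu_0:=\lambda^2$. The hypothesis gives $\|\nabla\widehat g\|\le\lambda^2$. If $\Gamma=0$, then $|t|\le\lambda^2$ and $\|y\|\le\lambda$. This forces $\Gamma>0$, a contradiction. Hence $\Gamma>0$, and (5.1) gives

$$|t-T\Gamma|\le2T^{-3}.\tag{5.2}$$

If $t\le1$, then $e=y$, and (5.1) gives $\|y\|\le\lambda$. So $\Gamma\ge1/2$, which contradicts (5.2).

Thus $t>1$ and $\Gamma\ge1/(2T)$. From $72a\Gamma^{3/4}\|e\|\le3\lambda T$ we obtain $\|e\|\le\lambda$. Then $\Gamma\ge1-36\lambda^2$, and (5.2) gives $|t-T|\le1$. The curve is constant near such $t$, and $|y_1-v_*|\le\lambda$. At this point,

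$$\partial_t^2\widehat g=2,\qquad\|\partial_t\nabla_y\widehat g\|\le144T\lambda\le1,\qquad\nabla_y^2\widehat g\succeq aI\succeq2I.$$

Therefore $\nabla^2\widehat g\succeq I$, and the same holds for $g$. $\square$

The circuit of Lemma 4.3 is uncontrolled outside $\mathcal C$, so penalizing its gates could create distant critical points. We exclude them by making the circuit homogeneous and using a weighted Euler identity.

**Proposition 5.2** (Quartic lifting). *From an instance of $\mathsf{UniqueLine}$, one can construct in polynomial time a quartic $q$ with rational coefficients of moderate absolute value, and numbers $\kappa,\mu_1\in(0,1]$ with moderate reciprocals, such that:*

- **(a)** *the homogeneous part $q_4$ of degree four satisfies $q_4(z)\ge\kappa\|z\|^4$;*
- **(b)** *at every $z$ with $\|\nabla q(z)\|\le\mu_1$, we have $\nabla^2q(z)\succeq\mu_1I$, and a fixed block $x$ of $z$ reveals the solution.*

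*Proof.* Apply Lemma 4.3 to the function of Lemma 5.1, with $\eta:=\mu_0/16$. Pad the circuit so that $\ell\ge d$.

*Step 1: a homogeneous circuit.* We build a new circuit with input $z^0=(x_0,x)\in\mathbb R\times\mathbb R^3$ and layers $z^k=(h^k,u^k,y^k)$. Put $h^0:=x_0$ and $u^0:=x$. Its gates are

$$h^k=(h^{k-1})^2,\qquad u^k=(h^{k-1})^2Q^k(u^{k-1}/h^{k-1}),$$

$$y^1=4\Lambda^2\|x\|^2,\qquad y^k=(y^{k-1})^2\quad(k\ge2).$$

Each gate is a quadratic form in the preceding layer, and the weight is $O(1)$. Without errors, the values are

$$h^k=x_0^{2^k},\qquad u^k=x_0^{2^k}Z^k(x/x_0,0),\qquad y^k=(2\Lambda\|x\|)^{2^k}.$$

These error-free values satisfy

$$\|x\|\le1/\Lambda\ \text{ and }\ |x_0|\le1+2^{-\ell}\quad\Longrightarrow\quad\|(h^k,u^k)\|_\infty\le3\Lambda\ \text{ for all }k.\tag{5.3}$$

If $|x_0|\ge1/\Lambda$, this holds because $x/x_0\in\mathcal C$. Otherwise, induction gives $\|(h^k,u^k)\|_\infty\le1/\Lambda$, since these gates are quadratic forms of weight at most $\Lambda$.

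From now on, $Z$ and $w$ refer to the new circuit. Define

$$q(z):=K'\|w(z)\|^2+K(x_0-1)^2+K(y^\ell)^2+Mu^\ell_{\rm out}+\kappa\|z\|^4.$$

This satisfies (a). We choose $1/\kappa$, then $K$, then $K'$, each moderate and sufficiently large.

*Step 2: localization.* Consider the operator $E:=\sum_{k=0}^\ell2^k\langle z^k,\nabla_{z^k}\rangle$. Homogeneity gives $Ew^k=2^kw^k$. Therefore

$$Eq\ge2K'\|w\|^2+2Kx_0(x_0-1)+2K(y^\ell)^2-2^\ell M\|z\|+4\kappa\|z\|^4.$$

Suppose $\|\nabla q(z)\|\le1$. Then $Eq\le2^\ell\|z\|$, and hence

$$2K'\|w\|^2+2K\big[x_0(x_0-1)+(y^\ell)^2\big]\le B:=\max_{t\ge0}\big(2^\ell(M+1)t-4\kappa t^4\big).$$

The number $B$ is moderate and does not depend on $K$ or $K'$. Take $K\ge2^\ell B$. Since $x_0(x_0-1)\ge-1/4$, we obtain

$$|x_0|\le1+2^{-\ell},\qquad|y^\ell|\le1,\qquad\|w\|^2\le K/K'.$$

In particular, $\|w\|\le1/4$ for large $K'$. Backward induction gives $|y^k|\le2$ for all $k$, and then $\|x\|\le3/(4\Lambda)$. By (5.3) and Lemma 4.1, applied to the gates $(h^k,u^k)$, we get $\|z\|_\infty\le3\Lambda+1$.

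Now apply Lemma 4.1 to the whole circuit. There is a moderate $M_2$, independent of $\kappa$, $K$, and $K'$, with the following property. On the ball of radius $1/M_2$ about the point $(x_0,x,w)$, the map $Z$ and the functions $Mu^\ell_{\rm out}$, $(y^\ell)^2$, and $\|Z\|^4$ have $C^3$ norm at most $M_2$.

*Step 3: the Hessian.* Let $\widetilde q:=q\circ Z$, and suppose in addition that $\|\nabla\widetilde q\|\le\mu_0/4$ at our point. The variable $y^\ell$ does not depend on $x_0$. The derivative with respect to $x_0$ therefore gives $|x_0-1|\le2M_2/K$.

Let $Y(x):=(2\Lambda\|x\|)^{2^{\ell+1}}$. We compare the first two $x$-derivatives of $\widetilde q$ with those of $g+KY$. There are four errors, each at most $\eta$:

- the approximation error of Lemma 4.3;
- the term $\kappa\|Z\|^4$, provided $\kappa\le\eta/M_2$;
- the effect on $Mu^\ell_{\rm out}$ of moving $(x_0,w)$ to $(1,0)$, provided $K$ and $K'$ are large;
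- the effect on $K(y^\ell)^2$ of moving $w$ to $0$, provided $K'$ is large.

Hence $\|\nabla g(x)+K\nabla Y(x)\|\le\mu_0/2$. Since $\langle\nabla Y(x),x\rangle\ge0$, Lemma 5.1(a) implies $\|x\|<1/(4\Lambda)$.

On that ball, the first two derivatives of $KY$ are $O(K4^\ell2^{-2^{\ell+1}})$. This is at most $\eta$, because $\ell\ge d$ and $K/\eta$ is moderate. Thus $\|\nabla g(x)\|\le\mu_0$. By Lemma 5.1(b), $x$ reveals the solution and

$$\nabla_x^2\widetilde q\succeq(1-5\eta)I\succeq\tfrac12I.$$

We have $\partial_{x_0}^2\widetilde q\ge2K-2M_2$, and the mixed derivatives in $x$ and $x_0$ have norm at most $2M_2$. For large $K$, the Hessian block in $(x_0,x)$ is therefore at least $\frac14I$. The block in $w$ is at least $(2K'-3KM_2)I$, and the remaining mixed block has norm at most $3KM_2$. For large $K'$, we conclude that $\nabla^2\widetilde q\succeq\frac18I$.

*Step 4: the original coordinates.* Let $\Theta:=Z^{-1}$. This map is quadratic with moderate coefficients. We have $\|\nabla\widetilde q\|\le M_2\|\nabla q\|$ and

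$$\nabla^2q=D\Theta^T\,\nabla^2\widetilde q\,D\Theta+\sum_i\partial_i\widetilde q\;\nabla^2\Theta_i.$$

The first term is at least $I/(8M_2^2)$. The norm of the second is at most a moderate multiple of $\|\nabla q\|$. Taking $1/\mu_1$ moderate and sufficiently large ensures the two suppositions made above and proves (b). $\square$

**Theorem 5.3** (Hardness of one HOPE evaluation under a global KL inequality). *Fix $p>4$ and put $\theta:=1-1/p$. From an instance of $\mathsf{UniqueLine}$, one can construct in polynomial time a coercive rational quartic $\varphi$ on $\mathbb R^n$ and a rational $\varepsilon>0$. The absolute values of the coefficients of $\varphi$ sum to at most one, and $\log(1/\varepsilon)=O(d/(\theta-3/4))$. The proximal objective*

$$f(y):=\varphi(y)+\tfrac1p\|y\|^p$$

*has the following properties.*

- **(a)** *It has exactly one critical point.*
- **(b)** *It satisfies $\|\nabla f(y)\|\ge(f(y)-\min f)^\theta$ for all $y\in\mathbb R^n$.*
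- **(c)** *The solution of the instance can be computed in polynomial time from any rational $y$ with $f(y)\le\min f+\varepsilon$.*

*Under Hypothesis 2.3 for $\mathsf{UniqueLine}$, there is $c>0$, independent of $p$, such that these subproblems cannot be solved in time $\mathrm{poly}\cdot\varepsilon^{-c(\theta-3/4)}$.*

*Proof.* Take $q$ from Proposition 5.2. For small $\tau>0$, let

$$\Phi(z):=q(z)+\tfrac\tau p\|z\|^p,\qquad\Phi^*:=\min\Phi.$$

Then $\min q\le\Phi^*\le q(0)$, and both bounds have moderate absolute value. We first prove that

$$\|\nabla\Phi(z)\|\ge\tau^{1/p}(\Phi(z)-\Phi^*)^\theta\qquad\text{for all }z.\tag{5.4}$$

*Outside a ball.* By Proposition 5.2(a), there is a moderate $R$, independent of $\tau$, such that for $\|z\|\ge R$,

$$\langle\nabla q(z),z\rangle\ge3q_4(z),\qquad q(0)+1\le q(z)\le2q_4(z)+\min q.$$

Put $W:=3q_4(z)+\tau\|z\|^p$. Then $1\le\Phi(z)-\Phi^*\le W\le\langle\nabla\Phi(z),z\rangle$ and $\|z\|\le(W/\tau)^{1/p}$. Hence $\|\nabla\Phi(z)\|\ge\tau^{1/p}W^\theta$, which gives (5.4) in this region.

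*Inside the ball.* For all $\tau\le2^{-Cpd}$, with $C$ large, the function $\frac\tau p\|z\|^p$ has $C^3$ norm at most $\mu_1/2$ on the ball of radius $R+1$. Let $A\ge1$ be a moderate bound for $\|\Phi-\Phi^*\|_{C^3}$ on that ball. By Proposition 5.2(b), for $\|z\|\le R$,

$$\|\nabla\Phi(z)\|\le\mu_1/2\quad\Longrightarrow\quad\nabla^2\Phi(z)\succeq\tfrac{\mu_1}2I\ \text{ and the block }x\text{ reveals the solution.}\tag{5.5}$$

Thus every critical point of the coercive function $\Phi$ is a nondegenerate local minimizer. Their basins of attraction under the gradient flow are disjoint open sets covering $\mathbb R^n$. By connectedness, there is exactly one critical point.

Put $\mu_2:=\mu_1^2/(64A)$, and let $\|z\|\le R$. If $\|\nabla\Phi(z)\|\le\mu_2$, then $\nabla^2\Phi\succeq\frac{\mu_1}4I$ on the ball of radius $\mu_1/(4A)$ about $z$. On the boundary of that ball, $\Phi>\Phi(z)$. The ball therefore contains the critical point, and strong convexity gives

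$$\Phi(z)-\Phi^*\le2\|\nabla\Phi(z)\|^2/\mu_1.$$

Recall that $\Phi(z)-\Phi^*\le A$ and $\theta\in(1/2,1)$. Both in this case and when $\|\nabla\Phi(z)\|>\mu_2$, it follows that

$$\|\nabla\Phi(z)\|\ge\frac{\mu_2}A(\Phi(z)-\Phi^*)^\theta.$$

Increasing $C$ ensures $\tau^{1/p}\le\mu_2/A$. This completes the proof of (5.4).

*Decoding.* Let $\varepsilon':=\mu_1^2/(16A)$, and suppose $\Phi(z)-\Phi^*\le\varepsilon'$. Then $\|z\|<R$. If $\|\nabla\Phi(z)\|>\mu_1/2$, a gradient step of length $\mu_1/(2A)$ would lower $\Phi$ by at least $2\varepsilon'$, which is impossible. So (5.5) applies.

*Scaling.* Let $a$ be a moderate power of two that bounds the sum of the absolute values of the coefficients of $q$. For a power of two $r\le1$, define

$$\varphi(y):=\frac{r^4}aq(y/r),\qquad\tau:=ar^{p-4},\qquad\varepsilon:=\frac{r^4}a\varepsilon'.$$

The coefficients of $\varphi$ satisfy the required bound, and $f(y)=\frac{r^4}a\Phi(y/r)$. Since $p>4$, we can achieve $\tau\le2^{-Cpd}$ with

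$$\log(1/r)=O\big(pd/(p-4)\big)=O\big(d/(\theta-3/4)\big).$$

Assertions (a) and (c) follow. Under this scaling, the constant in (5.4) becomes

$$\frac1r\Big(\frac{r^4}a\Big)^{1/p}\tau^{1/p}=1,$$

which proves (b). The last assertion follows as in the proof of Theorem 1.3(d). $\square$

**Remark 5.4.**

- **(a)** The function $f$ is the objective of (1.3) with $x=0$ and $\gamma=1$. The condition in Theorem 5.3(c) is the function-value requirement of the inexact HOME oracle in [16, Section 3.2].
- **(b)** The restriction $p>4$ is sharp. Let $p=4$, and suppose that $f$ has a minimum and satisfies the coefficient bound and property (b). Then $f$ is a quartic with $\|D^4f\|\le30$, and $f(0)-\min f\le\|\nabla f(0)\|^{4/3}\le1$. By Theorem 3.3, Algorithm 1 minimizes $f$ in $O(\log(1/\varepsilon))$ iterations.

## 6. Conclusions

High-order proximal regularization gives a linear outer rate for every KL exponent. For the normalized problems studied here, a linear rate with polynomial total work is available up to $\theta=3/4$ for quartic costs and up to $\theta=1/2$ for robust low-rank recovery. These values correspond to the orders $p=4$ and $p=2$. Beyond them, the problems are PLS-hard, and so is a single high-order step. For $p>4$, the proximal subproblem remains as hard as $\mathsf{UniqueLine}$ even with one critical point and a global KL inequality with constant one.

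The lower bounds are worst-case statements in which the dimension grows, and their running-time consequences rest on the stated complexity assumptions. They are consistent with the outer-iteration results of [16]. They do not exclude asymptotic linear convergence on a fixed function, with constants that may be exponentially large in its size.

Above the thresholds, and under Hypothesis 2.3, we have determined the optimal power of $1/\varepsilon$ only up to a constant factor. Its exact value remains open.
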